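\documentclass[letterpaper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathcal E}
\newcommand{\surv}{\operatorname{surv}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\title{Minimum-Cost Robust Evidence Certificates with Square-Root Solver Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A robust evidence certificate is a set of records from which a Horn conclusion still follows after any $k$ source domains fail. Yang's exact procedure finds a cheapest certificate among $N$ records within $2^N$ refutations, and we show that it can need $\Omega(2^N/\sqrt N)$. We give a deterministic exact procedure that uses $O(N^{1/4}2^{N/2})$ refutations and one final solver call with $O(N^{1/4}2^{N/2})$ copies of the program. The exponent $N/2$ is optimal among procedures, randomized or not, that access the program only through entailment tests. A bounded-error variant makes SAT calls of total length $O^*(2^{N/2})$. These bounds exclude exponential bookkeeping that never reads the program. When all work outside the SAT solver is charged, we obtain deterministic time $O^*(1.709^N)$, and bounded-error time $O^*(1.588^N)$ if each record depends on at most one domain. For $k$ in the input, we prove that budgeted synthesis is $\Sigma_2^P$-complete. In expected polynomial time with a SAT oracle, we attain approximation ratio $\lceil k/r\rceil$ for $k\geq1$ and every fixed $r$, and ratio $\sqrt N$ for unit costs. Ratios $k^{1-\varepsilon}$ and $N^{1/2-\varepsilon}$ are $\Sigma_2^P$-hard even for unit costs and independent sources.
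\end{abstract}

\section{Introduction}

An archived justification is useful only if it still works after some of its sources are lost. Yang \cite{yang} formalized this requirement for Horn programs: choose a cheapest set of evidence records such that the target remains derivable whichever $k$ source domains are withdrawn. The exact synthesis theorem of that paper (Theorem~2) solves the problem by alternating a hitting-set master with a failure oracle, within $2^N$ refutations for $N$ records. Its complexity theorem (Theorem~4) gives NP-completeness for fixed $k$ and membership in $\Sigma_2^P$ in general.

The bound $2^N$ is the number of candidate certificates, so it promises nothing beyond trying them all. Stronger cuts cannot remove this difficulty.

\textbf{Example 1 (Quorum audit).} A claim is accepted once two of six reports are on file. Each report has unit cost and its own source. For $k=2$, a package is robust exactly when it holds at least four reports. A valid cut of the form ``keep at least one of these reports'' excludes at most one of the $20$ three-report packages. A hitting-set master therefore needs $20$ cuts before it proposes a robust package.

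Recent work beats exhaustive search for abduction over restricted constraint languages and for bounded variable degree \cite{lms,degree}. Those results use no oracle, count all variables, and do not cover arbitrary programs under source failure. Second-level completeness is known for Horn explanations with integrity constraints \cite{yang2} and for defeasible explanations \cite{li}, where additional information can invalidate an explanation. Additional evidence never invalidates a certificate. For certificates, we know of no bounds better than those of \cite{yang}.

Our procedure questions the oracle about all remaining candidates at once. It asks for insufficient evidence to which many candidates can be reduced by withdrawals. A witness eliminates those candidates. If there is no witness, at least half of the candidates have few scenarios left to check, and we postpone them to a single optimization call.

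Our contributions are: (1) deterministic exact synthesis with $O(N^{1/4}2^{N/2})$ program copies over all solver calls; (2) a lower bound with the same exponent for black-box procedures; (3) a bounded-error implementation whose SAT formulas have total length $O^*(2^{N/2})$; (4) total times, with a SAT oracle, of $O^*(1.709^N)$ in general and $O^*(1.588^N)$ with bounded error for single-domain records; (5) $\Sigma_2^P$-completeness for unrestricted $k$; and (6) SAT-oracle approximation algorithms with matching hardness exponents. Like the refutation bound they improve, results (1) and (3) do not count the work of deciding what to ask next. Result (4) does.

\section{Preliminaries}

\subsection{Horn consequences and robust certificates}

We use the model of \cite{yang}. A ground definite Horn program $P$ has a target atom $q$ and trusted facts $B$. The least rule-closed superset of $X$ is $\operatorname{cl}_P(X)$, computable in linear time \cite{dg}. Each record $e\in\E$ has an asserted atom $\alpha(e)$, a set $\gamma(e)\subseteq D$ of failure domains, and a positive rational cost $c(e)$. Costs are additive. A \emph{candidate} is any subset of $\E$.

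\textbf{Definition 1 (Robust certificate).} A set $S\subseteq\E$ is a \emph{support} if $q\in\operatorname{cl}_P(B\cup\alpha(S))$. A withdrawal $F\subseteq D$ \emph{defeats} $C$ if
\begin{equation}
\surv(C,F)=\{e\in C:\gamma(e)\cap F=\varnothing\}
\end{equation}
is a non-support. The candidate $C$ is \emph{$j$-robust} if no withdrawal of size at most $j$ defeats it. Synthesis asks for a cheapest $k$-robust candidate, or INFEASIBLE if there is none. Budgeted synthesis asks whether the optimum $\OPT$ is at most a given bound.

``Robust'' means $k$-robust. Supports and robust candidates are closed under supersets, so an instance is feasible exactly when $\E$ is robust. Let $N=|\E|\geq1$, let $m=|D|$, and let $L$ be the input length. The notation $O^*$ hides factors polynomial in $L$. Every withdrawal has a subset of size at most $N$ that invalidates the same records, so we assume $k\leq N$. Put
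\begin{equation}
W=\binom{N}{\lfloor N/2\rfloor}=\Theta(2^N/\sqrt N).
\end{equation}

An instance is \emph{restricted} if $P$ is acyclic, bodies have at most two atoms, records assert distinct atoms, and each record has its own singleton domain. These are the conditions of the hardness theorems in \cite{yang}.

\subsection{Measuring solver work}

Expanding every scenario inside one huge call would avoid refutations altogether. We therefore count the program copies in every call.

\textbf{Definition 2 (Calls and load).} An \emph{entailment test} asks whether a record set is a support. A \emph{call of width $w$} is a finite ordered list of options, each prescribing the outcomes of at most $w$ tests. The reply is the first option whose prescribed outcomes are all correct, or NONE. A \emph{black-box} procedure knows $\E,D,\gamma,c,k$ and learns about the rest of the instance only through calls. Its \emph{load} is the sum of their widths.

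An optimization problem containing $w$ copies of the closure computation, with any further constraints that do not involve $P$, is a call of width $w$. Searching for a withdrawal that defeats a given candidate has width one. A hitting-set master has width zero.

We also use an ordinary machine model. A \emph{SAT call} returns a satisfying assignment or reports that none exists. \emph{Total time} charges each SAT call the length of its formula and charges all other computation in full. One polynomial-size SAT call tests robustness, and binary search minimizes cost over a circuit-defined family with $\poly(L)$ calls. We need two further tools.

\emph{Sorting.} Sorting networks on $n$ items need only $O(n\log^2n)$ comparators \cite{batcher}. For $n\leq2^{\poly(L)}$, a circuit of size $O^*(n)$ can therefore check that $n$ strings of polynomial length are distinct, or that they all occur in a table of $n$ strings.

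\emph{Sampling.} Given a satisfiable circuit with $a$ inputs, the procedure of Bellare, Goldreich, and Petrank \cite{bgp} outputs a uniformly distributed satisfying input, or reports failure with probability bounded away from one. It makes $\poly(a)$ SAT calls, each containing $\poly(a)$ copies of the circuit and $\poly(a)$ further gates.

\subsection{Relation to learning and second-level optimization}

Trading frequent variables against narrow terms is the idea behind subexponential DNF learning \cite{bshouty,hkss}. We adapt it to certificates and combine it with a chain decomposition. Our lower bound embeds the familiar OR-of-ANDs (tribes) function. Repeatedly solving a sample of violated constraints follows Clarkson \cite{clarkson} and learning with an NP oracle \cite{bcgkt}. Our inapproximability proof uses Umans's method of encoding witnesses by dispersers \cite{umans,tuz}. Dick and Umans \cite{du} earlier matched such hardness with an NP-oracle algorithm, obtaining a square-root threshold for a DNF minimization problem.

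\section{Cuts and Residual Evidence}

\subsection{The limit of selection cuts}

A \emph{valid cut} is a record set that meets every robust candidate. The procedure of \cite{yang} proposes a cheapest candidate meeting all stored cuts and stores one more valid cut after each refutation.

\textbf{Proposition 1 (Cuts need almost $2^N$ refutations).} For every $0\leq k\leq\lfloor N/2\rfloor$, some restricted unit-cost instance with $O(N^2)$ rules forces that procedure to make at least $W$ refutations, however its valid cuts are chosen.

\textit{Proof.} Use a sequential counter that derives $q$ exactly when at least $\lfloor N/2\rfloor+1-k$ records are present. Then $C$ is robust iff $|C|>\lfloor N/2\rfloor$. The complement of a valid cut is not robust, so it has at most $\lfloor N/2\rfloor$ records. Each cut thus excludes at most one candidate of size $\lfloor N/2\rfloor$. All $W$ such candidates must be excluded before a robust one is proposed. $\square$

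\subsection{A counting lemma for residuals}

\textbf{Definition 3 (Residuals and frequency).} The \emph{residuals} of $C$ are the inclusion-minimal sets among $\surv(C,F)$ with $|F|\leq k$. A set $S\subseteq\E$ \emph{threatens} $C$ if it contains a residual of $C$. Given a nonempty family $\mathcal A$ of candidates and $t\geq2$, the set $S$ is \emph{frequent} if it threatens at least $|\mathcal A|/t$ members of $\mathcal A$.

These notions do not depend on $P$. By monotonicity, $C$ is robust iff all its residuals are supports, and hence iff no non-support threatens it.

\textbf{Example 2.} In Example~1, a single report $\{e\}$ is a non-support. It threatens every $C$ with $|C\setminus\{e\}|\leq2$. This one witness refutes $32$ of the $64$ candidates, including ten three-report packages.

\textbf{Lemma 1 (Few infrequent residuals).} At least half of the members of $\mathcal A$ have at most $2W/t$ infrequent residuals.

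\textit{Proof.} The subsets of $\E$ can be partitioned into $W$ chains under inclusion \cite{chains}. Count the pairs $(C,R)$ in which $C\in\mathcal A$ and $R$ is an infrequent residual of $C$. Consider a chain containing an infrequent set, and let $S$ be its largest infrequent member. If $R$ lies on this chain, then $R\subseteq S$, so $S$ threatens $C$. Fewer than $|\mathcal A|/t$ candidates have this property. Each has at most one residual on the chain, because its residuals form an antichain. There are therefore at most $W|\mathcal A|/t$ pairs, and Markov's inequality gives the claim. $\square$

\section{Exact Synthesis with Square-Root Solver Work}

\subsection{Refuting or postponing candidates}

Algorithm~\ref{alg:main} keeps a family $\mathcal A$ of active candidates and a family $\mathcal Q$ of postponed ones. Frequency always refers to $\mathcal A$ at the start of the current iteration.

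\begin{algorithm}[tb]
\caption{Synthesis by frequent non-supports}
\label{alg:main}
\textbf{Input}: A certification instance\\
\textbf{Output}: A cheapest robust certificate, or INFEASIBLE
\begin{algorithmic}[1]
\STATE $t\gets2\sqrt{W/N}$; $\mathcal A\gets2^{\E}$; $\mathcal Q\gets\varnothing$
\WHILE{$\mathcal A\neq\varnothing$}
  \STATE ask the oracle for a frequent non-support $S$
  \IF{$S$ is found}
    \STATE delete from $\mathcal A$ every candidate that $S$ threatens
  \ELSE
    \FORALL{$C\in\mathcal A$ with at most $2W/t$ infrequent residuals}
      \STATE store these residuals as $\Lambda(C)$ and move $C$ to $\mathcal Q$
    \ENDFOR
  \ENDIF
\ENDWHILE
\STATE ask for a cheapest $C\in\mathcal Q$ such that all sets in $\Lambda(C)$ are supports
\STATE \textbf{return} $C$, or INFEASIBLE if there is none
\end{algorithmic}
\end{algorithm}

\textbf{Theorem 1 (Square-root exact synthesis).} On every instance, Algorithm~\ref{alg:main} returns a minimum-cost robust certificate or correctly reports INFEASIBLE. It makes at most $2\sqrt{NW}+1$ calls of width one, followed by one call of width at most $\sqrt{NW}$. Its number of refutations and its load are both $O(N^{1/4}2^{N/2})$.

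\textit{Proof.} Since $W\geq N$, we have $t\geq2$. A refutation removes at least a $1/t$ fraction of $\mathcal A$. Any other iteration removes at least half, by Lemma~1. After $i$ iterations, $|\mathcal A|\leq2^Ne^{-i/t}$. Hence there are at most $tN\ln2+1\leq2\sqrt{NW}+1$ iterations. Each makes one call of width one, whose options are the frequent sets. The final call lists $\mathcal Q$ by increasing cost and has width at most $2W/t=\sqrt{NW}$.

A deleted candidate is threatened by a non-support, so every robust candidate reaches $\mathcal Q$. When $C$ is moved, the oracle has just established that every frequent set is a support. All residuals of $C$ outside $\Lambda(C)$ are therefore supports. Thus $C\in\mathcal Q$ is robust iff all sets in $\Lambda(C)$ are supports, and the final call minimizes cost over exactly the robust candidates. $\square$

\subsection{A matching lower bound}

\textbf{Theorem 2 (The black-box exponent is optimal).} Let $N\geq4$ and $a=\lfloor N/4\rfloor$. Suppose a randomized black-box procedure returns an optimum with probability at least $2/3$ on every feasible restricted unit-cost instance with $N$ records. On some such instance, its expected load is at least
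\begin{equation}
\frac16\binom{2a}{a}=\Omega(2^{N/2}/\sqrt N).
\end{equation}

\textit{Proof.} Fix disjoint sets $\E_1,\E_2$ of $2a$ records each, and write $S_i=S\cap\E_i$. Let $k=a$ and $u=\binom{2a}{a}$. Consider a $u\times u$ Boolean table $\theta$ whose rows and columns are the $a$-subsets of $\E_1$ and $\E_2$. Declare $S$ a support in exactly these cases: $|S_2|>a$; or $|S_2|=a<|S_1|$; or $|S_1|=|S_2|=a$ and $\theta(S_1,S_2)=1$. This family is upward closed. A restricted program realizes it with one chain of binary rules per minimal support.

A robust $C$ contains $\E_2$, since otherwise a withdrawal leaves fewer than $a$ of those records. If $\E_2\subseteq C$, a defeating withdrawal must spend its whole budget on $\E_2$. Such a $C$ is therefore robust iff $|C_1|>a$ or $C_1$ indexes an all-one row. The optimum is $3a$ if the table has an all-one row, and $3a+1$ otherwise.

Choose $\theta$ with exactly one zero in each row, at independent uniform positions. Choose one zero $z$ uniformly and change it to one, obtaining $\theta'$. Run the procedure on both tables with the same coins. With probability at least $1/3$ both outputs are optimal, and then the runs differ.

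At the first call with different replies, consider the earlier of the two replies, counting NONE as last. This option is correct for one table and incorrect for the other, so one of its tests reads $z$. Hence $z$ is read by a \emph{returned} option in at least one run. Each test reads at most one entry, so the options returned in a run of load $\ell$ read at most $\ell$ entries.

Given $\theta$ and the coins, $z$ is uniform among the $u$ zeros. Given $\theta'$ and the coins, it is uniform among the $u$ entries of the all-one row. The loads $\ell,\ell'$ of the two runs therefore satisfy $1/3\leq(\mathbb E\ell+\mathbb E\ell')/u$. $\square$

Theorems~1 and~2 differ by a factor $O(N^{3/4})$. The programs in Theorem~2 may have exponential size, and the theorem does not constrain procedures that inspect individual rules.

\subsection{Compact SAT calls}

The option lists of Algorithm~\ref{alg:main} can be much longer than its load. To bound the formulas themselves, we withdraw domains one at a time.

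\textbf{Definition 4 (States and pools).} A \emph{state} is a pair $(S,j)$ with $S\subseteq\E$ and $0\leq j\leq k$. It is \emph{safe} if $S$ is $j$-robust. For $j\geq1$, its \emph{successors} are the states $(\surv(S,F),j-1)$ with $|F|\leq1$. The \emph{descendants} of a candidate $C$ are the states reachable from $(C,k)$, namely
\begin{equation}
(\surv(C,F),j)\qquad\text{with }|F|\leq k-j.
\label{eq:desc}
\end{equation}
A \emph{pool} is a list of candidates, with repetitions allowed. Put $\lambda=32(N+1)$. Given some pools, a state is \emph{covered} if it is a descendant of at least $\lambda$ entries of one pool. The pools are \emph{sound} if every covered state is safe.

There are $M=(k+1)2^N$ states. A state $(S,0)$ is safe iff $S$ is a support, and any other state is safe iff all its successors are. Successors of covered states are covered.

\textbf{Lemma 2 (Closed lists).} Suppose we have sound pools with $n$ entries in all and an integer $\ell\geq1$, where $n+\ell\leq2^{\poly(L)}$. With $\poly(L)$ SAT calls and total time $O^*(n+\ell)$, we can find a cheapest robust candidate among those with at most $\ell$ uncovered descendants, or report that there is none.

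\textit{Proof.} Ask for a candidate $C$ and a list of at most $\ell$ states with two properties. First, $(C,k)$ and every successor of a listed state is listed or covered. Second, $S$ is a support for every listed $(S,0)$.

If such a list exists, induction on $j$ shows that all listed states are safe, so $C$ is robust. A path from $(C,k)$ to an uncovered descendant contains only uncovered states, so every uncovered descendant is listed. Conversely, the uncovered descendants of a robust candidate have both properties.

Coverage of a state is witnessed by $\lambda$ distinct positions in one pool, their entries, and withdrawals as in Equation~\eqref{eq:desc}. There are $O^*(\ell)$ look-ups in the list and the pools, all checked together by sorting. The verifier is thus a circuit of size $O^*(n+\ell)$, and binary search minimizes the cost. $\square$

Even without pools, this improves on $2^N$ with all work outside the solver charged.

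\textbf{Theorem 3 (Deterministic total time).} With a SAT oracle, every instance can be solved exactly in deterministic total time $O^*(1.709^N)$.

\textit{Proof.} A candidate with at most $0.773N$ records has at most $(k+1)2^{0.773N}$ descendants. Apply Lemma~2 with this bound and no pools. The number of larger candidates is at most $2^{H_2(0.227)N}\leq2^{0.773N}$, where $H_2$ is binary entropy. Test each with one SAT call, and return the cheapest robust candidate found by either step, or INFEASIBLE. Finally, $2^{0.773}<1.709$. $\square$

\subsection{Building pools by sampling}

Fix an integer $1\leq h\leq2^N$, and put $n=8\lambda h$ and $w=M/h$. We maintain sound pools and a collection of recorded non-supports. A set $S$ \emph{eliminates} $C$ if $(S,0)$ is a descendant of $C$. Let $\nu(C)=0$ if a recorded non-support eliminates $C$. Otherwise, let $\nu(C)$ be the number of uncovered descendants of $C$.

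A \emph{phase} draws $n$ candidates independently from a distribution $\mu$. It finds a maximum number of disjoint groups of $\lambda$ sample positions such that, for each group, one non-support eliminates all its entries. It records these non-supports, of which there are at most $8h$. The entries outside the groups become a new pool.

Binary search on the number of groups takes $\poly(L)$ SAT calls of size $O^*(h)$, with disjointness checked by sorting. The new pool is sound. Indeed, if $\lambda$ of its entries shared an unsafe descendant, they would share an unsafe descendant $(S,0)$ and form another group. No value $\nu(C)$ increases during a phase.

\textbf{Lemma 3 (Progress of a phase).} For every $\mu$, with probability at least $0.99$ the values after the phase satisfy $\mu\{C:\nu(C)>w\}<1/4$, whichever groups the solver returns.

\textit{Proof.} First fix a family $\mathcal K$ of at most $8h$ record sets, independently of the samples $C_1,\ldots,C_n$. For a state $v$, let $n_i(v)$ count the samples among the first $i$ that have $v$ as a descendant and are eliminated by no member of $\mathcal K$. Let $O_i$ consist of the candidates that are eliminated by no member of $\mathcal K$ and have more than $w$ descendants $v$ with $n_i(v)<\lambda$. Then $O_0\supseteq\cdots\supseteq O_n$.

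Whenever $C_i\in O_{i-1}$, the quantity $\sum_v\min\{\lambda,n_i(v)\}$ grows by more than $w$. It never exceeds $\lambda M$, so this happens at most $\lambda M/w=n/8$ times. Let $Z_i$ indicate that $C_i\in O_{i-1}$ or $\mu(O_{i-1})<1/4$. Given the past, $Z_i=1$ with probability at least $1/4$. Thus $\sum_iZ_i$ dominates a binomial variable with parameters $n$ and $1/4$. If $\mu(O_n)\geq1/4$, then $\sum_iZ_i\leq n/8$. The Chernoff bound gives
\begin{equation}
\Pr[\mu(O_n)\geq1/4]\leq e^{-n/32}=e^{-8h(N+1)}.
\end{equation}

There are at most $2^{8h(N+1)}$ choices of $\mathcal K$. Except with probability $(2/e)^{8h(N+1)}<0.01$, we have $\mu(O_n)<1/4$ for all of them. Now take $\mathcal K$ to be the family recorded in this phase. The new pool contains every sample that no member of $\mathcal K$ eliminates. Every uncovered state therefore has $n_n(v)<\lambda$, and every candidate with $\nu(C)>w$ lies in $O_n$. $\square$

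\textbf{Theorem 4 (Compact synthesis).} A randomized procedure with a SAT oracle detects infeasibility correctly and otherwise returns a robust certificate, which has minimum cost with probability at least $1-2^{-L}$. It can be run to meet either bound below.

(a) On every instance, it makes $\poly(L)$ SAT calls of total length $O^*(2^{N/2})$. Its other computation takes time $O^*(3^N)$.

(b) If $|\gamma(e)|\leq1$ for all $e$, its total time is $O^*(2^{2N/3})\subseteq O^*(1.588^N)$.

\textit{Proof.} Test whether $\E$ is robust, and report INFEASIBLE if it is not. Start with no pools and no recorded sets. Put $p=N+2$ and
\begin{equation}
\Phi=\sum_{C\subseteq\E}\nu(C)^p.
\end{equation}
Run phases with $\mu(C)=\nu(C)^p/\Phi$, stopping early if $\Phi=0$.

Suppose some candidate has $\nu(C)>2w$ before a phase. Then $\Phi>(2w)^p=4\cdot2^Nw^p$. If the event of Lemma~3 occurs, the candidates whose new value exceeds $w$ contribute at most $\Phi/4$ to the new sum. All others together contribute at most $2^Nw^p<\Phi/4$. So the phase halves $\Phi$ with probability at least $0.99$.

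The integer $\Phi$ never increases and starts at no more than $2^NM^p=2^{O(N^2)}$. After $O(N^2+L)$ phases, all candidates therefore have $\nu(C)\leq2w$, except with probability $2^{-L-1}$. No non-support eliminates a robust candidate, so Lemma~2 with $\ell=\lfloor2w\rfloor$ then returns an optimum. In every case, anything it returns is robust; if it returns nothing, we output $\E$. Apart from sampling and testing $\Phi=0$, we have used $\poly(L)$ SAT calls and total time $O^*(h+2^N/h)$.

For (a), take $h=\lceil2^{N/2}\rceil$. A candidate $C$ has at most $(k+1)2^{|C|}$ descendants, found by following successors. Summing over $C$, we can tabulate coverage and then $\nu$ in time $O^*(3^N)$ without reading $P$. We sample from the table.

For (b), descendants can be recognized in polynomial time. A state $(S,j)$ is a descendant of $C$ iff $F=\bigcup_{e\in C\setminus S}\gamma(e)$ satisfies $|F|\leq k-j$ and $\surv(C,F)=S$. Indeed, a withdrawal that leaves exactly $S$ must contain this $F$, and then $F$ also leaves exactly $S$. A circuit of size $O^*(h)$ with $\poly(N)$ inputs can therefore recognize the tuples $(C,v_1,\ldots,v_p)$ in which no recorded set eliminates $C$ and every $v_i$ is an uncovered descendant of $C$. There are $\Phi$ such tuples, and the first component of a uniform one has distribution $\mu$. Each of the $O^*(h)$ draws thus takes total time $O^*(h)$. The overall bound is $O^*(h^2+2^N/h)$, and we take $h=\lceil2^{N/3}\rceil$.

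In both cases, polynomially many attempts per draw make all draws succeed except with probability $2^{-L-1}$. If a draw fails, we output $\E$. $\square$

Part (b) still permits correlated failures, since any number of records may share a domain.

\section{Computational Complexity}

\subsection{Completeness for unrestricted budgets}

\textbf{Theorem 5 (Synthesis complexity).} When $k$ is part of the input, budgeted synthesis is $\Sigma_2^P$-complete. Hardness holds for restricted unit-cost instances whose rules all have the form $q\leftarrow x,y$.

\textit{Proof.} For membership, guess $C$ and check all withdrawals universally. For hardness, we use clique interdiction: given a graph $G$ and integers $d$ and $a\geq1$, can we delete at most $d$ vertices so that no $a$-clique remains? This problem is $\Sigma_2^P$-complete \cite{rutenburg,gw}. Put $b=|V(G)|-d$. We may assume $b\geq a$, since otherwise the answer is yes.

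Create one record per vertex, add $q\leftarrow x,y$ for every pair of distinct nonadjacent vertices, and set $k=b-a$. The non-supports are exactly the cliques. Thus $C$ is robust iff $|C|-\omega(G[C])>k$, where $\omega$ is the clique number. By upward closure, a robust candidate of size at most $b$ exists iff one of size exactly $b$ exists. At that size, robustness says $\omega(G[C])<a$. $\square$

\subsection{Approximation with a SAT oracle}

By Theorem~5, exact synthesis in polynomial total time would collapse the polynomial hierarchy. We now ask how close to the optimum polynomial total time can come. For $k=0$, binary search is already exact.

\textbf{Theorem 6 (Approximate synthesis).} Fix an integer $r\geq1$. On feasible instances with $k\geq1$, a randomized procedure with a SAT oracle runs in expected polynomial total time and always returns a robust certificate of cost at most $\lceil k/r\rceil\OPT$. For unit costs, the cost is also at most $\sqrt N\,\OPT$.

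\textit{Proof.} Put $\eta=\frac12(m+1)^{-r}$ and start with $C=\varnothing$. In each round, let $U$ be the set of withdrawals of size at most $k$ that defeat $C$. Stop if $U$ is empty. Otherwise draw $(N+k+1)/\eta$ independent uniform members of $U$, which is recognized by a polynomial-size circuit. Use the oracle to find a cheapest $C'$ that no sampled withdrawal defeats, and replace $C$ by $C\cup C'$. An optimal certificate survives all samples, so $C'$ costs at most $\OPT$.

A fixed candidate defeated by more than $\eta|U|$ members of $U$ survives the samples with probability at most $e^{-(N+k+1)}$. Take a union bound over the $2^N$ candidates. Except with probability $e^{-(k+1)}\leq1/(2k)$, at most $\eta|U|$ members of $U$ defeat $C'$. Only these can defeat $C\cup C'$. Initially $|U|\leq(m+1)^k$, so with probability at least $1/2$ the set $U$ is empty after $\lceil k/r\rceil$ rounds. Test this and restart if necessary.

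For unit costs, also compute a cheapest support consisting of records with $\gamma(e)=\varnothing$, if there is one. It is robust, and we return the cheaper answer. If $\OPT\leq k$, a single admissible withdrawal removes every record with $\gamma(e)\neq\varnothing$ from an optimal certificate. The remaining records form a support, so the second answer is optimal. If $\OPT>k$, the first answer has ratio at most $\min\{k,N/k\}\leq\sqrt N$. $\square$

Since $k\leq N$, the ratio is at most $N$ for arbitrary costs. The next theorem matches all three exponents.

\textbf{Theorem 7 (Matching inapproximability).} Fix $0<\varepsilon<1/2$, and let $k$ be part of the input. On feasible restricted instances with unit costs, approximating $\OPT$ within $k^{1-\varepsilon}$ or within $N^{1/2-\varepsilon}$ is $\Sigma_2^P$-hard. With integer costs at most $N$, approximation within $N^{1-\varepsilon}$ is $\Sigma_2^P$-hard.

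\textit{Proof.} We reduce from the truth of $\exists x\,\forall y\,\varphi(x,y)$, where $x,y\in\{0,1\}^n$. Padding makes $n$ sufficiently large. Put $\delta=\varepsilon/7$.

\emph{Encoding.} We use the expanders of Guruswami, Umans, and Vadhan \cite[Theorem~1.3]{guv}. For fixed $\delta$ and $K\leq2^{n+1}$, they assign to each of $2^{n+1}$ labels $z$ a polynomial-time computable set $\Gamma(z)\subseteq[u]$ of size at most $d$. Any $K$ of these sets have a union of size at least $Kd/2$, and
\begin{equation}
d=O\bigl((n\log K)^{1+1/\delta}\bigr),\qquad u\leq d^2K^{1+\delta}.
\end{equation}
Give distinct labels to the binary strings of length at most $n$. Let $K$ be a fixed power of $n$ large enough that $(n+1)d\leq K^\delta$. Then $K/2\leq u\leq K^{1+3\delta}$.

Let $A_x$ be the union of $\Gamma(z)$ over the prefixes $z$ of $x$, so $|A_x|\leq K^\delta$. A set $A\subseteq[u]$ with $|A|<K/2$ contains $\Gamma(z)$ for fewer than $K$ labels. Consequently, fewer than $K$ strings $x$ have $A_x\subseteq A$, and extending prefixes one bit at a time lists them in polynomial time. So a polynomial-size circuit computes the predicate
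\begin{equation}
\Psi(A,y_1,\ldots,y_K):\quad |A|\geq K/2\ \ \vee\ \ \exists x\,\Bigl(A_x\subseteq A\wedge\bigwedge_{i=1}^K\varphi(x,y_i)\Bigr).
\end{equation}
It has $k=u+Kn\leq2K^{1+3\delta}$ input bits. This $k$ is the failure budget.

\emph{Instance.} Choose $g\in\{1,K\}$. For each input bit, create two unit-cost literal records and a rule deriving $q$ from both together. Push the negations of $\Psi$ to its inputs and translate its gates into Horn rules, with the output deriving $q$. For $i\in[g]$ and $j\in[u]$, create a choice record of cost $K/g$ asserting $a_{ij}$. Add
\begin{equation}
q_i\leftarrow a_{ij},\bar A_j\qquad\text{and}\qquad q\leftarrow q_1,\ldots,q_g,
\end{equation}
where $\bar A_j$ is the literal stating $j\notin A$. Split the last rule into binary rules, and give every record its own domain. The instance is restricted.

Suppose a candidate contains all literal records. A withdrawal of size at most $k$ can defeat it only by removing exactly one literal of each bit and nothing else. The surviving literals then describe an input $(A,y_1,\ldots,y_K)$. In particular, $\E$ is robust: if $A\neq[u]$, every $q_i$ is derived, and if $A=[u]$, then $\Psi$ holds.

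\emph{True formulas.} Let $x$ satisfy $\varphi(x,y)$ for all $y$. Select all literal records and all $a_{ij}$ with $j\in A_x$. If the surviving input has $A_x\subseteq A$, then $\Psi$ holds. Otherwise some $j\in A_x\setminus A$ derives every $q_i$. Hence
\[
\OPT\leq2k+K^{1+\delta}\leq5K^{1+3\delta}.
\]

\emph{False formulas.} Suppose that for some $i$ the set $A=\{j:a_{ij}\text{ is selected}\}$ has size below $K/2$. Choose $y_1,\ldots,y_K$ to include a counterexample for every $x$ with $A_x\subseteq A$. Withdraw the $k$ literals that are false on this input. No complementary pair survives, and neither $q_i$ nor the output of $\Psi$ is derived. The candidate is defeated. A robust candidate therefore selects at least $K/2$ choice records for every $i$, and $\OPT\geq K^2/2$.

\emph{Gap.} The two bounds differ by a factor $K^{1-3\delta}/10$. For $g=K$, all costs are one and $N=O(K^{2+3\delta})$, so both $k^{1-\varepsilon}$ and $N^{1/2-\varepsilon}$ are $O(K^{1-4\delta})$. For $g=1$, costs are at most $K\leq N$ and $N=O(K^{1+3\delta})$, so $N^{1-\varepsilon}=O(K^{1-4\delta})$. Each ratio is smaller than the gap for large $n$. $\square$

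Thus the exponents in Theorem~6 cannot be lowered unless $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

\section{Conclusion}

Questioning the oracle about frequent non-supports lowers the solver load of exact certification from $2^N$ to $O(N^{1/4}2^{N/2})$, and no black-box procedure has a smaller exponent. With bounded error, the same exponent bounds the total length of the SAT formulas. For unrestricted $k$, synthesis is $\Sigma_2^P$-complete, and our SAT-oracle approximation ratios have matching hardness exponents. We have not obtained total time $O^*(2^{N/2})$: our bounds are $O^*(1.709^N)$ in general and $O^*(1.588^N)$ with bounded error for single-domain records. Closing this gap, and testing these procedures experimentally, remain open.

\begin{thebibliography}{99}

\bibitem{batcher} K. E. Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, 1968.

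\bibitem{degree} Beating exhaustive search for degree-bounded abductive reasoning. arXiv:2612.16815, 2026.

\bibitem{bgp} M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. \emph{Information and Computation}, 163(2), 2000.

\bibitem{bshouty} N. H. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. \emph{Information Processing Letters}, 59(1), 1996.

\bibitem{bcgkt} N. H. Bshouty, R. Cleve, R. Gavald\`a, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. \emph{Journal of Computer and System Sciences}, 52(3), 1996.

\bibitem{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem{chains} N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Archief voor Wiskunde}, 23, 1951.

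\bibitem{du} K. Dick and C. Umans. Improved inapproximability factors for some $\Sigma_2^p$ minimization problems. ECCC TR09-107, 2009.

\bibitem{dg} W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. \emph{Journal of Logic Programming}, 1(3), 1984.

\bibitem{gw} C. Gr\"une and L. Wulf. The complexity of blocking all solutions. arXiv:2502.05348, 2025.

\bibitem{guv} V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56(4), 2009.

\bibitem{hkss} L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. arXiv:1111.1124, 2011.

\bibitem{lms} V. Lagerkvist, M. Maizia, and J. Schmidt. A fine-grained complexity view on propositional abduction: Algorithms and lower bounds. arXiv:2505.10201, 2025.

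\bibitem{li} H. Li. The complexity of auditing disclosure-robust defeasible explanations. arXiv:2606.19401, 2026.

\bibitem{rutenburg} V. Rutenburg. Propositional truth maintenance systems: Classification and complexity analysis. \emph{Annals of Mathematics and Artificial Intelligence}, 10, 1994.

\bibitem{tuz} A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. \emph{Combinatorica}, 27(2), 2007.

\bibitem{umans} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.

\bibitem{yang} Y. Yang. Minimum-cost robust evidence certificates for Horn reasoning under correlated source failures. arXiv:2610.25865, 2026.

\bibitem{yang2} Y. Yang. Choosing what to observe: Higher-order obstructions in Horn abduction. arXiv:2610.32805, 2026.

\end{thebibliography}

\end{document}
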